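\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\E{\mathbb{E}}
\def\eps{\epsilon}
\def\Ot{\widetilde{O}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Sampling Quasi-Concave Functions:\\ Isoperimetry Beyond the Harmonic-Concave Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chandrasekaran, Deshpande and Vempala proved an isoperimetric inequality for $(1/(n-1))$-harmonic-concave functions in $\R^n$, showed that it fails for weaker concavity, and used it to sample such functions under a smoothness assumption. We extend both the inequality and the sampling result to the whole range up to quasi-concave functions. First, we determine the best three-set inequality in terms of the diameter for every concavity parameter. For a $(1/(n-N))$-harmonic-concave function with $1\le N\le n$, the optimal factor is $d^N/(D^N-d^N)$, where $d$ is the separation and $D$ is the diameter. The logconcave factor $2d/(D-d)$ persists exactly up to $N=1/2$. Next, we sample these functions with $\Ot(n^3+Nn^{5/2})$ evaluations, given a ball on which the function is near its maximum. No smoothness or warm start is needed, and the dependence on the diameter and the error is polylogarithmic. For $N\le\sqrt n$ this matches the bound known for general logconcave functions. For arbitrary quasi-concave functions it is $\Ot(n^{7/2})$. The main tool is an algorithm that rounds all members of an increasing chain of logconcave functions together.
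\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R_+$, $n\ge2$, be an integrable function given by an evaluation oracle, and let $\pi_f$ be the distribution with density proportional to $f$. We consider two problems: producing a point whose law is within total variation distance $\eps$ of $\pi_f$, and estimating $\int f$ to relative error $\eps$. For logconcave $f$, random walks solve both in polynomial time \cite{DFK91,LV06}. Their analysis rests on isoperimetry: two heavy sets that are far apart must have substantial mass between them. Chandrasekaran, Deshpande and Vempala showed that this property survives a considerable weakening of logconcavity.

\begin{theorem}[\cite{CDV09}]\label{thm:cdv}
Suppose that $f^{-1/(n-1)}$ is convex and the support of $f$ has diameter $D$. For every measurable partition $\R^n=S_1\cup S_2\cup S_3$,
\[
\pi_f(S_3)\ge \frac{d(S_1,S_2)}{D}\min\{\pi_f(S_1),\pi_f(S_2)\},
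\]
where $d(S_1,S_2)$ is the distance between the two sets.
\end{theorem}

They also showed that with a larger exponent than $1/(n-1)$, the boundary of a cut can have exponentially small measure. This leaves two questions. What remains of the inequality past that exponent? And how does the cost of sampling change there? We answer the first question exactly. For the second, we show that the bound known for logconcave functions has to be multiplied by at most $\Ot(\sqrt n)$, even if one assumes only that the level sets of $f$ are convex.

\subsection{From harmonic-concave to quasi-concave}

For $0<s<\infty$, the function $f$ is \emph{$s$-harmonic-concave} if $f^{-s}:\R^n\to(0,\infty]$ is convex. By convention, $s=0$ means that $f$ is logconcave, and $s=\infty$ means that $f$ is \emph{quasi-concave}, i.e., all sets $\{f\ge t\}$ are convex. These classes grow with $s$. It is convenient to write
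\[
s=\frac1{n-N},\qquad N\le n .
\]
The range $N\le0$ gives the convex measures of Borell \cite{Bor74}. Their isoperimetry was studied by Bobkov \cite{Bob07} and by Bobkov and Ledoux \cite{BL09}. Theorem~\ref{thm:cdv} is the case $N=1$, and $N=n$ gives all quasi-concave functions.

For smooth $f$ and $N<n$, this is the curvature-dimension condition $CD(0,N)$. Milman \cite{Mil17} proved isoperimetric inequalities for boundary measure under this condition when $N<1$, also on manifolds. For $0<N<1$ and finite diameter he leaves the bound in variational form, and he points out that his results break down for $1\le N<n$. The range $1\le N\le n$ is our main subject.

\subsection{Earlier sampling algorithms}

For a general logconcave function, the rounding algorithm of Liu, Peng, Stepin and Tang \cite{LPST26} gives a sample with $\Ot(n^3)$ queries. Together with \cite{KV25}, it gives the integral with $\Ot(n^3/\eps^2)$ queries. Here $\Ot$ hides polylogarithmic factors.

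For $s\le 1/(n-1)$, the ball walk is analyzed in \cite{CDV09} under three assumptions. The function changes by a factor of at most $\alpha$ between points of its support at distance at most $\delta$. The support contains a ball of radius $\delta$. The starting distribution is $H$-warm, i.e., at most $H\pi_f$. The number of steps is
\begin{equation}\label{eq:cdv}
O\left(\frac{nD^2}{\delta^2}\,\log\frac{2H}{\eps}\cdot\max\left\{\frac{nH^2}{\eps^2},\frac{(\alpha^s-1)^2}{s^2\delta^2}\right\}\right).
\end{equation}
That paper asks whether the smoothness assumption can be removed, and whether the dependence on $D$ can be made logarithmic. The recent bounds of Milinanni, Farghly and Yang \cite{MFY26} for stereographic samplers concern $N<-1$. They assume bounds on derivatives, a warm start and a fixed accuracy.

For quasi-concave functions, Foster and Jensen \cite{FJ12} proposed sampling the level sets while estimating their volumes; see also \cite{DSS18} for a level-set method. About $n$ level sets can matter. Computing each volume to relative error $\eps$ therefore gives a sampler with $\Ot(n^4/\eps^2)$ queries.

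\subsection{Our results}

For $N\ge1/2$ and $0<\theta<1$, define
\begin{equation}\label{eq:J}
J_N(\theta)=\min_{\theta\le v<1}\frac{v^N-(v-\theta)^N}{1-v^N}.
\end{equation}
In particular,
\[
J_{1/2}(\theta)=\frac{2\theta}{1-\theta}\qquad\text{and}\qquad J_N(\theta)=\frac{\theta^N}{1-\theta^N}\quad\text{for }N\ge1 .
\]

\begin{theorem}\label{thm:iso}
Let $1/2\le N\le n$, and let $f$ be $(1/(n-N))$-harmonic-concave with support of diameter $D$. Let $\R^n=S_1\cup S_2\cup S_3$ be a measurable partition with $d(S_1,S_2)\ge\theta D$, where $0<\theta<1$. Then
\[
\pi_f(S_3)\ge J_N(\theta)\min\{\pi_f(S_1),\pi_f(S_2)\}.
\]
\end{theorem}

\begin{theorem}\label{thm:sharp}
For every $n\ge2$, $N\in[1/2,n]$ and $\theta\in(0,1)$, the factor $J_N(\theta)$ in Theorem~\ref{thm:iso} is best possible.
\end{theorem}

The factor $J_{1/2}$ is that of logconcave functions \cite{DF91,LS93}, and it is already tight for thin cylinders. So the two theorems settle every $s\in[0,\infty]$. What ends at $N=1$ is the \emph{linear} dependence on the separation. For every fixed $N$ the dependence is still polynomial, and this is enough for conductance bounds (Corollary~\ref{cor:cond}).

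For the algorithms we need the analogue of the usual inner and outer balls of a convex body. We say that $f$ is \emph{$(r,R)$-centered at $x_0$} if it is upper semicontinuous, vanishes outside $B(x_0,R)$, and is at least $\frac12\max f$ on $B(x_0,r)$.

\begin{theorem}\label{thm:sample}
Let $1\le N\le n$ and $0<\eps<1/2$. Let $f$ be $(1/(n-N))$-harmonic-concave and $(r,R)$-centered at a given point. Up to powers of $\log(nR/(r\eps))$, the following expected numbers of queries suffice.
\begin{enumerate}
\item[(i)] A preprocessing step with $\Ot(n^3+Nn^{5/2})$ queries succeeds with probability at least $1-\eps$. After it succeeds, independent points, each within total variation distance $\eps$ of $\pi_f$, cost $\Ot(Nn^{5/2})$ queries apiece.
\item[(ii)] With $\Ot((n^3+Nn^{5/2})/\eps^2)$ queries, $\int f$ can be estimated to relative error $\eps$ with probability at least $3/4$.
\end{enumerate}
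In particular, every centered quasi-concave function can be sampled with $\Ot(n^{7/2})$ queries.
\end{theorem}

For quasi-concave functions some information about the maximum is necessary. Indeed, let $\B$ be the unit ball. Sampling $\mathbf 1_{3\B}+3^n\mathbf 1_{z+\B}$ for an unknown $z\in2\B$ takes exponentially many queries. For $N\le n/2$, a center can be computed from much weaker information (Proposition~\ref{prop:center}). In particular, under the hypotheses of \eqref{eq:cdv} we obtain a sample with
\[
n^3\log^{O(1)}\frac{nDH\alpha^{1/(n-1)}}{\delta\eps}
\]
queries. Theorem~\ref{thm:sample} thus provides both improvements asked for in \cite{CDV09}, though with a different algorithm from the ball walk. The following table summarizes the bounds.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
Class of $f$ & Optimal isoperimetric factor & Queries for a first sample\\
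\hline
Logconcave (known) & $2\theta/(1-\theta)$ & $\Ot(n^3)$\\
$N\le1/2$ & $2\theta/(1-\theta)$ & $\Ot(n^3)$\\
$1/2<N<1$ & $J_N(\theta)$ & $\Ot(n^3)$\\
$1\le N\le\sqrt n$ & $\theta^N/(1-\theta^N)$ & $\Ot(n^3)$\\
$\sqrt n<N<n$ & $\theta^N/(1-\theta^N)$ & $\Ot(Nn^{5/2})$\\
Quasi-concave & $\theta^n/(1-\theta^n)$ & $\Ot(n^{7/2})$\\
\hline
\end{tabular}
\end{center}

To prove Theorem~\ref{thm:sample}, we compare $\pi_f$ with a mixture of logconcave distributions and estimate the weights from $\Ot(N)$ logconcave samples. These samples come from $\Ot(N)$ different distributions. Rounding each of them separately would cost $\Ot(Nn^3)$. The next theorem avoids this cost.

\begin{theorem}\label{thm:chain}
Let $F_1\le F_2\le\dots\le F_T$ be upper semicontinuous, integrable, logconcave functions on $\R^n$, each with maximum $1$. Suppose we are given a ball $B(x_0,r)$ on which $F_1\ge e^{-n}$, a number $R\ge r$ with $\E_{\pi_{F_i}}\norm{X-x_0}^2\le R^2$ for all $i$, and a number $L\ge\log(\int F_T/\int F_1)$. There is a preprocessing step with
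\[
\Ot\big(n^3+(T+L)\,n^{5/2}\big)
\]
expected queries that succeeds with probability at least $1-\gamma$. After it succeeds, any $\pi_{F_i}$ can be sampled to within total variation distance $\gamma$ with $\Ot(n^{5/2})$ expected queries. Here $\Ot$ hides powers of $\log(nT(1+L)R/(r\gamma))$.
\end{theorem}

\section{Preliminaries}

The letter $C$ denotes an absolute constant whose value may change. For a positive definite matrix $A$, put $\norm{v}_A=(v^TA^{-1}v)^{1/2}$ and $E(c,A)=\{x:\norm{x-c}_A\le1\}$. The centroid and covariance matrix of $\pi_F$ are $z_F$ and $\Sigma_F$.

The only outside result used for isoperimetry is the localization lemma.

\begin{lemma}[\cite{LS93}]\label{lem:local}
Let $h_1,h_2$ be lower semicontinuous integrable functions on $\R^n$ with positive integrals. Then for some $a,b\in\R^n$ and some affine $l:[0,1]\to\R_+$,
\[
\int_0^1h_i((1-t)a+tb)\,l(t)^{n-1}dt>0,\qquad i=1,2 .
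\]
\end{lemma}

For the algorithms we use the following facts about a logconcave distribution $\mu$ on $\R^n$.
\begin{enumerate}
\item[(F1)] Marginals of $\mu$ are logconcave. A real logconcave random variable is at least its mean with probability at least $1/e$, and its fourth moment is at most $C$ times the square of its second moment \cite{LV07}.
\item[(F2)] If $K$ is convex and symmetric about $0$ and $\mu(K)\ge2/3$, then $\mu(tK)\ge1-2^{-t/2}$ for $t\ge1$ \cite{Bor74}.
\item[(F3)] If $\mu$ is isotropic, then $\mu(\norm x\ge Ct\sqrt n)\le e^{-t\sqrt n}$ for $t\ge1$ \cite{Pao06}.
\item[(F4)] If $\mu$ is isotropic, then its density is at most $C^n$. This is the slicing theorem \cite{KL25}.
\item[(F5)] If $\mu$ is isotropic, then its support contains $\B$ \cite[Lemma 2.1]{LPST26}.
\end{enumerate}
If $F$ is logconcave with maximum $F(x^*)=1$, then $\sqrt{F(x)}\le F((x+x^*)/2)$, so $\int\sqrt F\le2^n\int F$. By Markov's inequality and scaling,
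\begin{equation}\label{eq:level}
\pi_F\big(F<e^{-an}\max F\big)\le(2e^{-a/2})^n\qquad(a>0).
\end{equation}

We use the following logconcave algorithms as black boxes.

\begin{theorem}[\cite{LPST26,KV25}]\label{thm:box}
Fix $h\ge1$. Let $F$ be an upper semicontinuous, integrable, logconcave function. Suppose we are given a ball $B(x_0,r)$ on which $F\ge e^{-hn}\max F$, and $R\ge r$ with $\E_{\pi_F}\norm{X-x_0}^2\le R^2$. The following bounds hold up to powers of the logarithms of $n$, $R/r$ and the inverse errors.
\begin{enumerate}
\item[(a)] A point within total variation distance $\gamma$ of $\pi_F$ costs $\Ot(n^{5/2}+n^2R/r)$ expected queries \cite[Proposition A.9 and Theorem C.25]{LPST26}.
\item[(b)] With $\Ot(n^3)$ queries one finds, with probability at least $5/6$, affine coordinates in which $\frac12I\preceq\Sigma_F\preceq2I$ and $\norm{z_F}\le\frac12$ \cite[Theorem 4.1]{LPST26}.
\item[(c)] Suppose $\Sigma_F\preceq b^2r^2I$ for a given $b\ge1$. From one sample of $\pi_F$ and $\Ot(bn^3)$ expected queries one finds, with probability at least $1-\gamma$, a pair $(\hat z,\hat\Sigma)$ with $\frac78\Sigma_F\preceq\hat\Sigma\preceq\frac98\Sigma_F$ and $\norm{\hat z-z_F}_{\Sigma_F}\le\frac1{16}$ \cite[Lemma 4.3]{LPST26}.
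\item[(d)] With $\Ot(n^3/\eps^2)$ queries, $\int F$ can be estimated to relative error $\eps$ with any fixed success probability. This is the algorithm of \cite{KV25}, run after rounding.
\end{enumerate}
\end{theorem}

The next lemma is a routine consequence. Its proof is in the appendix.

\begin{lemma}\label{lem:round}
There is an absolute constant $h\ge10$ with the following property. Put $G(F)=\{F\ge e^{-hn}\max F\}$. Under the hypotheses of Theorem~\ref{thm:box}, with $\Ot(n^3)$ queries one finds, with probability at least $1-\gamma$, a pair $(c,A)$ such that
\[
\norm{c-z_F}_{\Sigma_F}\le\tfrac14,\qquad \tfrac1{16}\Sigma_F\preceq A\preceq\tfrac14\Sigma_F,\qquad E(c,A)\subseteq G(F).
\]
\end{lemma}

Every call to a subroutine uses fresh randomness. We analyze our algorithms as if Theorem~\ref{thm:box}(a) returned exact samples and Lemma~\ref{lem:round} never failed. By coupling, this changes all probabilities by at most the sum of the errors of the calls. Failures do not spoil expected costs. If the failure probability is at most $\eps$ and the expected cost before a failure is at most $Q$, we abort after $Q/\eps$ queries. The expected cost is then at most $2Q$, and the error grows by at most $\eps$.

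\section{Isoperimetry}

We first record the properties of $J_N$. The quotient in \eqref{eq:J} increases with $\theta$, and it tends to infinity as $v\to1$, locally uniformly in $\theta$. Hence the minimum exists, and $J_N$ is continuous and nondecreasing. For $N\ge1$ the quotient increases with $v$, so the minimum is at $v=\theta$. For $N=1/2$, put $w=\sqrt v-\sqrt{v-\theta}$. The reciprocal of the quotient is $1/w-1/2-\theta/(2w^2)$, which is largest at $w=\theta$. This gives the two stated formulas.

We begin with one dimension. The first lemma serves for $N\ge1$. Its point is that a unimodal function should be integrated against the weight $l^{N-1}$, under which no interval is too light.

\begin{lemma}\label{lem:large}
Let $N\ge1$. Let $p=u\,l^{N-1}$ be integrable on $(0,1)$, where $u\ge0$ is quasi-concave and $l>0$ is affine. For $0<a<a+\theta<1$,
\begin{equation}\label{eq:oned}
\int_a^{a+\theta}p\ \ge\ J_N(\theta)\min\left\{\int_0^ap,\ \int_{a+\theta}^1p\right\}.
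\end{equation}
\end{lemma}
\begin{proof}
By reflection and scaling, assume that $l$ is nondecreasing and $\int_0^1l^{N-1}=1$. Since $l(\theta t)\ge\theta l(t)$,
\[
\int_a^{a+\theta}l^{N-1}\ge\int_0^\theta l^{N-1}=\theta\int_0^1l(\theta t)^{N-1}dt\ge\theta^N .
\]
Let $m$ be the infimum of $u$ on $[a,a+\theta]$. The left side of \eqref{eq:oned} is at least $m\theta^N$. By quasi-concavity, $u$ cannot exceed $m$ both at a point of $(0,a)$ and at a point of $(a+\theta,1)$. So one of the two integrals on the right is at most $m(1-\theta^N)$.
\end{proof}

For $N<1$ we compare with the power densities $t^{N-1}$, which are also the model densities in \cite{Mil17}.

\begin{lemma}\label{lem:small}
Let $1/2\le N<1$. Let $p>0$ be integrable on $(0,1)$, and suppose that $\phi=p^{-1/(1-N)}$ is convex. Then \eqref{eq:oned} holds.
\end{lemma}
\begin{proof}
Let $\lambda$ be the affine function that agrees with $\phi$ at $a$ and $a+\theta$. We may assume that $\lambda$ is not constant, since otherwise we can replace $\phi(t)$ by $\phi(t)+\eta t$ and let $\eta\downarrow0$. After reflecting, translating and scaling $p$, the interval is $(\xi,\xi+1)$ and $\lambda(t)^{N-1}=Nt^{N-1}$. By convexity, $p(t)\ge Nt^{N-1}$ on the middle interval, and $p(t)\le Nt^{N-1}$ at all other points $t>0$.

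Put $q=1/N\in(1,2]$ and write the middle interval as $[u^q,(u+w)^q]$. Its mass is at least $w$. Let $m$ be the smaller of the two outer masses. The upper bound on $p$ gives $\xi+1\ge(u+w+m)^q$. It also gives $\xi\le(u-m)_+^q$, which is trivial when $\xi\le0$. Therefore
\begin{equation}\label{eq:ratio}
\theta\le\frac{(u+w)^q-u^q}{(u+w+m)^q-(u-m)_+^q}.
\end{equation}

We claim that the right side is nonincreasing in $u$ for $u\ge m$. For $0<x\le 1$, write
\[
(1+x)^q-(1-x)^q=2qx\,(1-P(x)),\qquad P(x)=-\frac1q\sum_{j\ge1}\binom q{2j+1}x^{2j}.
\]
The coefficients of $P$ are nonnegative because $1<q\le2$. With $x=(w+2m)/(w+2u)$ and $\rho=w/(w+2m)$, the right side of \eqref{eq:ratio} equals
\[
\rho\left(1+\frac{P(x)-P(\rho x)}{1-P(x)}\right).
\]
This is nondecreasing in $x$, which proves the claim.

So \eqref{eq:ratio} remains true when $u$ is replaced by $u'=\min\{u,m\}$. Call the resulting right side $\theta'$, and let $v=((u'+w)/(u'+w+m))^q$. Then
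\[
\frac wm=\frac{v^N-(v-\theta')^N}{1-v^N}\ge J_N(\theta')\ge J_N(\theta).\qedhere
\]
\end{proof}

\subsection{Isoperimetry of $(1/(n-N))$-harmonic-concave functions}

The next proposition places the weighted segments from localization under these two lemmas. The case $N=1$ is the unimodality criterion of \cite{CDV09}.

\begin{prop}\label{prop:needle}
Let $1/2\le N\le n$. Let $f$ be positive, bounded and $(1/(n-N))$-harmonic-concave on $(0,1)$, and let $l>0$ be affine. Then $p=f\,l^{n-1}$ satisfies \eqref{eq:oned}.
\end{prop}
\begin{proof}
If $N=n$, apply Lemma~\ref{lem:large} with $u=f$. Otherwise $f=g^{-(n-N)}$ with $g$ convex and positive.

For $N\ge1$, we have $p=(l/g)^{n-N}l^{N-1}$. The sets $\{l-cg\ge0\}$, $c>0$, are intervals, so $(l/g)^{n-N}$ is quasi-concave and Lemma~\ref{lem:large} applies.

For $N<1$, we have $p^{-1/(1-N)}=g^\omega l^{1-\omega}$ with $\omega=(n-N)/(1-N)>1$. The function $(x,y)\mapsto x^\omega y^{1-\omega}$ is convex on the positive quadrant and increasing in $x$. So Lemma~\ref{lem:small} applies.
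\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
The reduction to one dimension follows \cite{LS93}. Suppose that the inequality fails. It still fails if we replace $f$ by $\min\{f,M\}$ for large $M$, which preserves the class, and decrease $\theta$ slightly. We can then replace $S_1$ and $S_2$ by small open neighborhoods. So assume that $f$ is bounded, $S_1$ and $S_2$ are open, and $S_3$ is closed.

Let $f_*\le f\le f^*$ be the lower and upper semicontinuous envelopes of $f$. If $f_*(x)<f^*(x)$, then $x$ is on the boundary of the convex set $\{f>t\}$ for some rational $t$. Hence $f_*=f^*$ almost everywhere. The functions
\[
h_i=J_N(\theta)\,f_*\mathbf 1_{S_i}-f^*\mathbf 1_{S_3},\qquad i=1,2,
\]
are lower semicontinuous and have positive integrals. Apply Lemma~\ref{lem:local}. The two inequalities it gives remain true with $f$ in place of $f_*$ and $f^*$.

The part of the segment where $f>0$ is an interval of length at most $D$ that meets both $S_1$ and $S_2$. Parametrize its interior by $(0,1)$. Let $Z_i$ be the preimage of $S_i$, and let $\nu$ be the measure with density $f\,l^{n-1}$. Then $d(Z_1,Z_2)\ge\theta$ and
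\begin{equation}\label{eq:contra}
\nu(Z_3)<J_N(\theta)\min\{\nu(Z_1),\nu(Z_2)\}.
\end{equation}

Call an open interval in $Z_3$ a \emph{gap} if one endpoint is in $\overline{Z_1}$ and the other is in $\overline{Z_2}$. Gaps are disjoint and have length at least $\theta$. Removing them leaves finitely many blocks, none of which meets both $Z_1$ and $Z_2$. For each gap, mark all blocks on the side of smaller $\nu$-measure, breaking ties arbitrarily. By Proposition~\ref{prop:needle} and the monotonicity of $J_N$, the total measure of the gaps is at least $J_N(\theta)$ times that of the marked blocks. At most one block is unmarked, because a gap between two blocks marks one of them. So the marked blocks cover $Z_1$ or $Z_2$, contradicting \eqref{eq:contra}.
\end{proof}

The standard conductance argument \cite{LS93} now applies for every $N$.

\begin{cor}\label{cor:cond}
Let $f$ be as in Theorem~\ref{thm:iso}, with $N\ge1$. Let $(P_x)$ be a Markov chain on $\{f>0\}$ that is reversible for $\pi_f$. Suppose that $d_{tv}(P_x,P_y)\le1-\eta$ whenever $\norm{x-y}<d$, where $0<d<D$. Then for every $S$ with $\pi_f(S)\le1/2$,
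\[
\int_SP_x(S^c)\,d\pi_f(x)\ge\frac\eta8\left(\frac dD\right)^N\pi_f(S).
\]
\end{cor}
\begin{proof}
Let $S_1=\{x\in S:P_x(S^c)<\eta/2\}$ and $S_2=\{x\notin S:P_x(S)<\eta/2\}$, and let $S_3$ be the rest. Then $d(S_1,S_2)\ge d$. By reversibility, the left side is at least $\frac\eta4\pi_f(S_3)$. If $\pi_f(S_3)\ge\pi_f(S)/2$ we are done. Otherwise $S_1$ and $S_2$ both have measure at least $\pi_f(S)/2$, and we apply Theorem~\ref{thm:iso}.
\end{proof}

\subsection{Tightness of the inequality}

As in the counterexample of \cite{CDV09}, we use a cone with a spike near its apex.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $v\in(\theta,1)$. For small $\eta>0$, the cone
\[
K=\{x:0\le x_1\le1,\ x_2^2+\dots+x_n^2\le\eta^2x_1^2\}
\]
has diameter $D=\sqrt{1+\eta^2}$. Let $0<\zeta<\eta$. If $N<n$, define $f(x)=\max\{\zeta,x_1-\eta\}^{-(n-N)}$ on $K$. If $N=n$, define $f=1/\zeta$ on $K\cap\{x_1\le\eta\}$ and $f=1$ on the rest of $K$. Put $f=0$ outside $K$. In both cases $f$ belongs to the required class.

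Take $S_1=\{x_1\le v-\theta D\}$ and $S_2=\{x_1\ge v\}$, with $\eta$ so small that $2\eta<v-\theta D$. As $\zeta\to0$, the integral of $f$ over $S_1$ tends to infinity, and the other two integrals do not change. Choose $\zeta$ so that $S_1$ is heavier than $S_2$. Outside $S_1$, the marginal density of $x_1$ is proportional to $t^{n-1}(t-\eta)^{N-n}$, which tends uniformly to $t^{N-1}$ as $\eta\to0$. Hence
\[
\frac{\pi_f(S_3)}{\min\{\pi_f(S_1),\pi_f(S_2)\}}\longrightarrow\frac{v^N-(v-\theta)^N}{1-v^N}.
\]
Taking the infimum over $v$ completes the proof.
\end{proof}

For $1/2<N<1$, the choice $v=2^{-1/N}$ gives $J_N(\theta)\le(N2^{1/N}+o(1))\theta$ as $\theta\to0$, and $N2^{1/N}<2$. So $N=1/2$ is the largest value for which the logconcave inequality holds unchanged.

\section{Sampling}

We first prove Theorem~\ref{thm:chain}. We then show how to estimate the weights of a mixture and how to choose a component without computing the weights accurately. The two cases $N>n/2$ and $N\le n/2$ of Theorem~\ref{thm:sample} follow.

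\subsection{Rounding an increasing chain}

Write $\mu_i=\pi_{F_i}$. Since all maxima equal $1$, the convex sets $G(F_i)$ increase with $i$. Put
\[
k=\lceil\sqrt n\,\rceil,\qquad \ell_0=\lceil C\log(nT(1+L)/\gamma)\rceil,\qquad\tau=C_0\ell_0k,
\]
where $C_0$ is a large absolute constant. For each $i$ we seek a pair $(c,A)$ with
\begin{equation}\label{eq:goal}
E(c,A)\subseteq G(F_i)\qquad\text{and}\qquad\mu_i(\norm{x-c}_A\le\tau)\ge2/3 .
\end{equation}
By (F2), such a pair has $\E_{\mu_i}\norm{X-c}_A^2=O(\tau^2)$. So Theorem~\ref{thm:box}(a), in coordinates where $E(c,A)=\B$, samples $\mu_i$ with $\Ot(n^{5/2})$ queries.

The algorithm scans $i=1,\dots,T$ in \emph{epochs}. An epoch begins by applying Lemma~\ref{lem:round} to the current function, which gives $(c,A)$. It then repeats the following \emph{trial}.
\begin{enumerate}
\item Let $\nu$ be $\mu_i$ conditioned on the window $W=\{\norm{x-c}_A\le6\tau\}$. Draw $\ell_0$ points from $\nu$. Call a point $x$ \emph{far} if $x\in G(F_i)$ and $\norm{x-c}_A>\tau$.
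\item If no point is far, record $(c,A)$ for the index $i$ and move to $i+1$.
\item Otherwise take a far point $x$, put $v=x-c$, and update
\[
c\leftarrow c+\frac v{2k},\qquad A\leftarrow\Big(1-\frac1k\Big)^2A+\frac{vv^T}{4k^2}.
\]
\end{enumerate}
The epoch ends after $k$ updates. Enlarging an inscribed ellipsoid by convex combinations is an idea from \cite{JLLV21,LPST26}. Here each update uses a single point, and we will charge the updates to the growth of $\int F_i$.

In the next two lemmas, the epoch begins at the index $i_0$ with the pair $(c_0,A_0)$, and $\Sigma=\Sigma_{F_{i_0}}$.

\begin{lemma}\label{lem:window}
At every trial of the epoch:
\begin{enumerate}
\item[(i)] $E(c,A)\subseteq G(F_i)$;
\item[(ii)] $\mu_{i_0}(W)\ge1/2$;
\item[(iii)] if far points have $\nu$-measure less than $1/10$, then \eqref{eq:goal} holds.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) This holds at the start of the epoch and is preserved when $i$ increases. At an update, the set $(1-\frac1k)E(c,A)+\frac1k[c,x]$ lies in $G(F_i)$. Its support function about the new center is
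\[
y\mapsto\Big(1-\frac1k\Big)\sqrt{y^TAy}+\frac{|y\cdot v|}{2k},
\]
which is at least the support function of the new ellipsoid.

(ii) Since $(1-1/k)^{2k}\ge1/16$, the current matrix dominates $1/16$ times every earlier matrix of the epoch. In particular $A\succeq\Sigma/256$. Each move of the center has length at most $1$ in the norm just after that update, and so length at most $4$ in the current norm. Thus $\norm{c-c_0}_A\le4k$. By Markov's inequality, $\norm{x-c_0}_\Sigma\le\sqrt{2n}+1/4$ with $\mu_{i_0}$-probability at least $1/2$. Such points have $\norm{x-c}_A\le4k+16(\sqrt{2n}+1/4)\le6\tau$.

(iii) By (ii) and \eqref{eq:level}, $W$ meets $\{F_{i_0}\ge e^{-4n}\}$. So the maximum of $F_i\mathbf 1_W$ is at least $e^{-4n}$. Applying \eqref{eq:level} to this function with $a=h-4\ge6$ gives $\nu(G(F_i))\ge9/10$. Let $\Phi(t)=\mu_i(\norm{x-c}_A\le t)$. The hypothesis now gives $\Phi(6\tau)\le\frac54\Phi(\tau)$.

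Suppose that $\Phi(\tau)<2/3$. Then $\Phi(t)=\frac32\Phi(\tau)$ for some $t>6\tau$. Apply (F2) to $\mu_i$ conditioned on $\{\norm{x-c}_A\le t\}$. We get $\Phi(6\tau)\ge\frac78\Phi(t)=\frac{21}{16}\Phi(\tau)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:epoch}
Let $j$ be the largest index with $\int F_j\le e^k\int F_{i_0}$. Outside an exceptional event of conditional probability at most $e^{-\ell_0}$ for each point drawn, the epoch makes fewer than $k$ updates at indices $i\le j$.
\end{lemma}
\begin{proof}
The trials are affine invariant, so we may use coordinates in which $\mu_j$ is isotropic. For $i_0\le i\le j$, monotonicity and Lemma~\ref{lem:window}(ii) give $\int_WF_i\ge\frac12\int F_{i_0}$. Hence
\[
\mu_{i_0}\le e^k\mu_j\qquad\text{and}\qquad\nu\le2e^k\mu_j .
\]
By (F3), a point drawn from $\nu$ has norm at most $C\ell_0k$, except with probability $e^{-\ell_0}$. Assume that this bound holds for all these points. Also by (F3), $\E_{\mu_{i_0}}\norm X^2\le Cn$. This bounds both $\|z_{F_{i_0}}\|^2$ and $\norm\Sigma$, so $\norm{c_0}\le Ck$. Every later center is a convex combination of $c_0$ and points drawn. Thus every update vector has norm at most $C\ell_0k$.

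Suppose that there are $k$ updates at indices at most $j$, with vectors $v_1,\dots,v_k$. Put
\[
B_t=A_0+\frac1{4k^2}\sum_{t'\le t}v_{t'}v_{t'}^T .
\]
The matrix after $t$ updates dominates $B_t/16$. Since $v_{t+1}$ comes from a far point, $\norm{v_{t+1}}_{B_t}\ge\tau/4$. The formula for the determinant of a rank-one update gives
\begin{equation}\label{eq:lower}
\frac{\det B_k}{\det A_0}\ge\Big(\frac{\tau}{8k}\Big)^{2k}=\Big(\frac{C_0\ell_0}8\Big)^{2k}.
\end{equation}

We now bound this ratio from above. The matrix $S=B_k-A_0$ is positive semidefinite, with rank at most $k$ and trace at most $C\ell_0^2k$. By the arithmetic-geometric mean inequality, $\det(I+S)\le(C\ell_0^2)^k$. Expanding in exterior powers,
\[
\frac{\det B_k}{\det A_0}=\sum_{d=0}^k\tr\big(\wedge^dA_0^{-1}\cdot\wedge^dS\big)\le\det(I+S)\cdot\max_{d\le k}\norm{\wedge^dA_0^{-1}} .
\]
Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\Sigma$. Then $\norm{\wedge^dA_0^{-1}}\le16^d/(\lambda_1\cdots\lambda_d)$. Project onto the span of the first $d$ eigenvectors. The marginal of $\mu_j$ is isotropic and logconcave, so by (F4) the marginal of $\mu_{i_0}$ has density at most $e^kC^d$. Its entropy is therefore at least $-k-d\log C$. Its entropy is also at most that of a Gaussian with the same covariance, namely $\frac12\sum_{t\le d}\log(2\pi e\lambda_t)$. Hence $\lambda_1\cdots\lambda_d\ge C^{-k}$ for all $d\le k$, and
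\[
\frac{\det B_k}{\det A_0}\le(C\ell_0^2)^k .
\]
The constant $C$ does not depend on $C_0$. For large $C_0$ this contradicts \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Consider the first $\lceil T+L+k\rceil$ trials. Exclude the exceptional events of Lemma~\ref{lem:epoch}. Exclude also the event that a trial sees no far point although far points have $\nu$-measure at least $1/10$. The total probability excluded is at most
\[
\lceil T+L+k\rceil\,(\ell_0e^{-\ell_0}+0.9^{\ell_0})\le\gamma/4 .
\]
By Lemma~\ref{lem:epoch}, $\int F_i$ grows by a factor of more than $e^k$ during each completed epoch. So there are at most $1+L/k$ epochs and at most $L+k$ updates, and the algorithm finishes within these trials. By Lemma~\ref{lem:window}(iii), every recorded pair satisfies \eqref{eq:goal}.

Starting an epoch costs $\Ot(n^3)$ queries. By Lemma~\ref{lem:window}(i), Theorem~\ref{thm:box}(a) applies to $F_i\mathbf 1_W$ with $R/r=6\tau$. So a trial costs $\Ot(n^{5/2})$ queries. The total is
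\[
\Ot\big((1+L/k)\,n^3+(T+L+k)\,n^{5/2}\big)=\Ot\big(n^3+(T+L)\,n^{5/2}\big).\qedhere
\]
\end{proof}

\subsection{Estimating weights and choosing a component}\label{sec:weights}

From now on $f$ is as in Theorem~\ref{thm:sample}. Translate, rescale and divide by the value at the center, so that
\begin{equation}\label{eq:normal}
f\le2,\qquad f\ge1/2\text{ on }\B,\qquad f=0\text{ outside }R\B .
\end{equation}
Let $\ell=\lceil C\log(nR/\eps)\rceil$ with $C$ large, and let $\gamma=e^{-\ell}$. All subroutines are run with error $\gamma$. There will be $\mathrm{poly}(n,\ell,1/\eps)$ sources of error, each of size $e^{-\Omega(\ell)}$, so their sum is much smaller than $\eps$.

Let $\Gamma$ be logconcave on $\R^n\times[0,\infty)$, and call the last coordinate $t$. Suppose that $Y(a)=\int\Gamma e^{-at}$ is positive and finite for $a>0$. Let $\mu_a$ be the distribution proportional to $\Gamma e^{-at}$, and put
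\[
\kappa(a)=\E_{\mu_a}[at]=-a\,(\log Y)'(a).
\]
Since $\log Y$ is convex, $\kappa(a)/a$ is nonincreasing. Thus
\begin{equation}\label{eq:double}
\kappa(a)\le2\kappa(a')\qquad\text{for }a'\le a\le2a' .
\end{equation}
Let $U(a)$ be the largest value of $at$ among $\ell$ independent samples of $\mu_a$. By (F1), Markov's inequality and (F2), with probability $1-e^{-\Omega(\ell)}$,
\begin{equation}\label{eq:pilot}
\kappa(a)\le U(a)\le6\ell\,\kappa(a).
\end{equation}

We use the product estimator of simulated annealing. It is known that the number of samples it needs is nearly linear in the logarithm of the ratio being estimated \cite{SVV09,Hub15}. We need a version with high moments.

\begin{lemma}\label{lem:product}
Let $0<a_-<a_0\le e^{4\ell}a_-$. Suppose that $\kappa\le\Lambda$ on $[a_-/2,a_0]$, where $\Lambda\ge1$. Put
\[
\sigma=\frac1{\ell^4\Lambda},\qquad q=1-\sigma,\qquad a_i=q^ia_0,
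\]
and let $i^*\le5\ell/\sigma$ be the first index with $a_{i^*}\le a_-$. Let $t_i$ be the last coordinates of independent samples of $\mu_{a_i}$. Then for $j\le i^*$, the variable $W_j=\prod_{i<j}e^{\sigma a_it_i}$ satisfies
\[
\E W_j=\frac{Y(a_j)}{Y(a_0)},\qquad\E W_j^\ell\le e\,(\E W_j)^\ell .
\]
\end{lemma}
\begin{proof}
For $\lambda<1$, let
\[
\psi_i(\lambda)=\log\E e^{\lambda a_it_i}=\log Y((1-\lambda)a_i)-\log Y(a_i).
\]
The first claim follows by telescoping. The function $\psi_i$ is convex, vanishes at $0$, and has derivative $\kappa((1-\lambda)a_i)/(1-\lambda)$. Since $\ell\sigma\le1-q^{2\ell}$,
\[
\psi_i(\sigma)\ge\sigma\kappa(a_i),\qquad\psi_i(\ell\sigma)\le\ell\sigma\,\psi_i'(1-q^{2\ell})=\ell\sigma\,q^{-2\ell}\kappa(a_{i+2\ell}).
\]
We have $a_{i^*+2\ell}\ge a_-/2$ and $q^{-2\ell}\le1+4\ell\sigma$. Therefore
\begin{align*}
\log\frac{\E W_j^\ell}{(\E W_j)^\ell}
&\le\ell\sigma\sum_{i<j}\big(\kappa(a_{i+2\ell})-\kappa(a_i)+4\ell\sigma\Lambda\big)\\
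&\le\ell\sigma\Lambda\,(2\ell+4\ell\sigma i^*)\le22\ell^3\sigma\Lambda\le1 .\qedhere
\end{align*}
\end{proof}

Computing mixture weights to relative error $\eps$ would cost a factor $1/\eps^2$. We avoid it by using unbiased estimates directly as acceptance probabilities, in the spirit of pseudo-marginal methods \cite{AR09}.

\begin{lemma}\label{lem:select}
Let $\hat w$ be a random nonnegative vector with mean $w\ne0$, such that $(\E\hat w_j^\ell)^{1/\ell}\le2w_j$ for all $j$. From $2\ell$ independent copies of $\hat w$, one can generate an index whose law is within $e^{-\Omega(\ell)}$ of the law proportional to $w$.
\end{lemma}
\begin{proof}
The procedure below is scale invariant, so assume $\sum w_j=1$. Let $S=\sum\hat w_j$. By Minkowski's inequality, $\E S^\ell\le2^\ell$. So $\Pr(S>4)\le2^{-\ell}$ and $\E[S\mathbf 1_{S>4}]\le4\cdot2^{-\ell}$. By the Paley--Zygmund inequality, $\Pr(S\ge1/2)\ge1/16$.

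Let $V$ be $8$ times the largest value of $S$ among the first $\ell$ copies. Then $4\le V\le32$ with probability $1-e^{-\Omega(\ell)}$. Fix such a $V$ and go through the remaining copies. If a copy has $S\le V$, output $j$ with probability $\hat w_j/V$ and stop; if nothing is output, continue. One round outputs $j$ with probability $w_j'/V$, where $w_j'=\E[\hat w_j\mathbf 1_{S\le V}]$. We have $\sum|w_j-w_j'|\le4\cdot2^{-\ell}$. So each round stops with probability at least $1/33$, and the output has the required law.
\end{proof}

\subsection{Sampling quasi-concave functions}

\begin{proof}[Proof of Theorem~\ref{thm:sample} for $N>n/2$]
We use only quasi-concavity, and prove the bounds with $N=n$.

\emph{Reduction to volumes.} Let $m=O(n\ell)$ be a power of two with $2^{-m}R^n\le\gamma$. Put $K_0=\B$ and $K_j=\{f\ge2^{-j}\}$ for $1\le j\le m$. By \eqref{eq:normal}, these are nested convex bodies and $\pi_f(K_m)\ge1-2\gamma$. Define
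\[
\bar f=\sum_{j=1}^m2^{-j}\mathbf 1_{K_j}.
\]
On $K_m$ we have $\frac12\le f/\bar f\le4$. So rejection sampling turns $\ell$ samples of $\pi_{\bar f}$ into a sample of $\pi_f$, with error $e^{-\Omega(\ell)}$. The distribution $\pi_{\bar f}$ is a mixture of the uniform distributions on the $K_j$, with weights proportional to $2^{-j}\vol K_j$. We apply Theorem~\ref{thm:chain} to the chain $(\mathbf 1_{K_j})$ with $L=n\log R$. After $\Ot(n^{7/2})$ queries, any component can be sampled with $\Ot(n^{5/2})$ queries. It remains to choose the component.

\emph{One ratio.} Let $K\subseteq K'$ be two of the bodies, and let $\Delta=\log(\vol K'/\vol K)$. Apply Section~\ref{sec:weights} with $\Gamma$ the indicator of the convex set $\{(x,t):t\ge0,\ x\in K'\cap(1+t)K\}$. In the variable $u=at$, the distribution $\mu_a$ is proportional to
\[
F_a(x,u)=e^{-u}\,\mathbf 1\big[u\ge0,\ x\in K'\cap(1+u/a)K\big],\qquad\text{and}\qquad\int F_a=aY(a).
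\]
Two queries to $f$ evaluate $F_a$. It has maximum $1$ and increases as $a$ decreases. For $u\ge0$,
\begin{equation}\label{eq:sandwich}
e^{-u}\mathbf 1_K(x)\le F_a(x,u)\le e^{-u}\mathbf 1_{K'}(x).
\end{equation}
It follows that $\Pr(u>y)\le e^{\Delta-y}$, and so $\kappa(a)\le1+\Delta$ for every $a$. Also, $F_a\ge e^{-2}$ on the unit ball about $(0,1)$, and its second moment is polynomial in $n$ and $R$.

Take $a_0=n/\gamma$ and $a_-=\gamma/R$. Since $(1+u/a_0)^n\le e^{\gamma u}$,
\[
\vol K\le a_0Y(a_0)\le\vol K/(1-\gamma).
\]
For $a\le a_-$ and $u\ge\gamma$ we have $(1+u/a)K\supseteq K'$, so
\[
e^{-\gamma}\vol K'\le aY(a)\le\vol K' .
\]
Compute $U(a)$ at the $O(\ell)$ grid points $a_-/2,\ a_-,\ 2a_-,\dots$ that do not exceed $a_0$. Put $\Lambda=\max\{1,2\max_aU(a)\}$. By \eqref{eq:double} and \eqref{eq:pilot}, $\kappa\le\Lambda$ on $[a_-/2,a_0]$, and $\Lambda\le12\ell(1+\Delta)$. Lemma~\ref{lem:product} now gives an estimator $X=(a_{i^*}/a_0)W_{i^*}$. It uses $O(\ell^6(1+\Delta))$ samples and satisfies
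\begin{equation}\label{eq:X}
(1-2\gamma)\frac{\vol K'}{\vol K}\le\E X\le\frac{\vol K'}{\vol K},\qquad\E X^\ell\le e\,(\E X)^\ell .
\end{equation}

\emph{All ratios.} For each scale $b\in\{1,2,4,\dots,m\}$, use this estimator for the pairs $(K_0,K_b)$, $(K_b,K_{2b})$, and so on. At one scale the numbers $\Delta$ sum to at most $n\log R$. So the number of samples used at that scale is $O(\ell^6(m+n\log R))=\Ot(n)$.

List the functions $F_a$ of one scale pair by pair, with $a$ decreasing within each pair. By \eqref{eq:sandwich}, they form a single increasing chain in $\R^{n+1}$, with $T=\Ot(n)$ and $L=n\log R$. We apply Theorem~\ref{thm:chain} twice at each scale. The first application is to the grid points, and lets us compute the numbers $\Lambda$. The second is to the points $a_i$. This preprocessing costs $\Ot(n^{7/2})$ queries. Afterwards, a fresh set of independent estimators for all pairs costs $\Ot(n^{7/2})$ queries.

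By the binary expansion of $j$, the ratio $\vol K_j/\vol\B$ is a product of the ratios of at most $\log_2(2m)\le\ell/2$ of these pairs. Let $\hat w_j$ be $2^{-j}\vol\B$ times the product of their estimators. By \eqref{eq:X} and independence,
\[
1-\ell\gamma\le\frac{\E\hat w_j}{2^{-j}\vol K_j}\le1,\qquad(\E\hat w_j^\ell)^{1/\ell}\le e^{1/2}\,\E\hat w_j .
\]
So Lemma~\ref{lem:select} chooses the component with error $e^{-\Omega(\ell)}$. This proves (i).

For (ii), write $\int_{K_m}f=\int\bar f\cdot\E_{\pi_{\bar f}}[f/\bar f]$. The variable $\sum_j\hat w_j$ estimates the first factor with relative bias at most $\ell\gamma$ and relative variance at most $3$. The variable $f/\bar f$ lies in $[\frac12,4]$. So it suffices to average $O(1/\eps^2)$ copies of each.
\end{proof}

\subsection{Sampling harmonic-concave functions}

For small $N$ we use a shorter chain. It comes from the classical perspective of a convex function. The Jacobian of the perspective map absorbs all but about $N$ powers of the decay of $f$.

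\begin{proof}[Proof of Theorem~\ref{thm:sample} for $N\le n/2$]
Let $\beta=n-N\ge n/2$ and $g=f^{-1/\beta}$. By \eqref{eq:normal}, $g\ge1/2$ everywhere and $g\le2^{1/\beta}\le 2$ on $\B$. For $a\ge0$ and $t>0$, put
\[
F_a(y,t)=\exp\big(-t\,g(y/t)-at\big).
\]
Set $F_a(0,0)=1$, and $F_a=0$ at all other points. This function is logconcave and upper semicontinuous, with maximum $1$. Apply Section~\ref{sec:weights} with $\Gamma=F_0$. Substituting $y=tx$ gives
\[
Y(a)=n!\int(g(x)+a)^{-(n+1)}dx .
\]
Under $\mu_a$, given $x$, the variable $(g(x)+a)t$ has the Gamma distribution with shape $n+1$. Hence $\kappa(a)\le2(n+1)a$. Since $\norm y\le Rt$, the second moment of $\mu_a$ is polynomial in $n$ and $R$. For $\rho\le1/(6+3a)$, we have $F_a\ge1/e$ on the ball of radius $\rho$ about $(0,2\rho)$. So Theorem~\ref{thm:chain} applies to these functions, with only polylogarithmic overhead as long as $a\le e^{O(\ell)}$.

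Let $\Pi$ be the law of $(a,y,t)$ with density proportional to $a^NF_a(y,t)$. We have
\begin{equation}\label{eq:beta}
\int_0^\infty a^N(g+a)^{-(n+1)}da=\mathrm B(N+1,\beta)\,g^{-\beta},
\end{equation}
where $\mathrm B$ is the beta function. Therefore $y/t$ has law $\pi_f$ under $\Pi$.

\emph{The range of $a$.} The density of $a$ under $\Pi$ is proportional to $a^NY(a)$. Put
\[
b=\frac1{2n+2},\qquad a_-=\gamma b,\qquad a_+=\Big(\frac R{\gamma b}\Big)^2 .
\]
For $a\le b$ we have $Y(a)\ge(1+2a)^{-(n+1)}Y(0)\ge Y(0)/e$. Hence
\begin{equation}\label{eq:total}
\int_0^\infty a^NY(a)\,da\ge\frac{Y(0)\,b^{N+1}}{e(N+1)}.
\end{equation}
Since $Y$ is decreasing, this gives $\Pi(a<a_-)\le e\gamma$. Next, $Y(0)\ge n!\vol\B/8$, so $Y(a)\le8R^na^{-(n+1)}Y(0)$. With \eqref{eq:total}, this gives
\[
\Pi(a>a_+)\le\frac{8e(N+1)}\beta\cdot\frac{R^n}{a_+^\beta\,b^{N+1}}\le16e\gamma .
\]

Let $\Lambda=N\ell^3$. Compute $U(a)$ at $a=2a_-,4a_-,\dots$, up to the first such point that is at least $a_+$. There are $O(\ell)$ grid points, and each costs $\Ot(n^3)$ queries by Theorem~\ref{thm:chain} with $T=1$. Let $a_0$ be the first grid point with $U(a)>\Lambda/2$, or the last grid point if there is none. Then $a_0\le e^{4\ell}a_-$. We have $\kappa\le1$ on $(0,a_-]$. So \eqref{eq:double} and \eqref{eq:pilot} give $\kappa\le\Lambda$ on $(0,a_0]$.

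If $a_0<a_+$, then $\kappa(a_0)\ge N\ell^2/12$ by \eqref{eq:pilot}. Convexity of $\log Y$ gives $Y(a_0)\le e^{-\kappa(a_0)}Y(0)$. Since $a_+/b\le e^{3\ell}$, it follows from \eqref{eq:total} that
\[
\Pi(a_0<a\le a_+)\le e\,(a_+/b)^{N+1}e^{-N\ell^2/12}\le\gamma .
\]
In all cases, $\Pi(a_-\le a\le a_0)=1-O(\gamma)$.

\emph{The sampler.} Take $\sigma$, $q$, $a_i$ and $i^*$ from Lemma~\ref{lem:product}. The chain $F_{a_0}\le\dots\le F_{a_{i^*}}$ has $\Ot(N)$ members, and
\[
\log\frac{Y(a_{i^*})}{Y(a_0)}=\int_{a_{i^*}}^{a_0}\kappa(a)\,\frac{da}a\le5\ell\Lambda=\Ot(N).
\]
So Theorem~\ref{thm:chain} preprocesses it with $\Ot(n^3+Nn^{5/2})$ queries. Afterwards, a copy of the vector $\hat w_i=a_i^{N+1}W_i$, $1\le i\le i^*$, costs $\Ot(Nn^{5/2})$ queries. Its mean is $w_i=a_i^{N+1}Y(a_i)/Y(a_0)$, and it satisfies the hypothesis of Lemma~\ref{lem:select}.

Choose $i$ by that lemma. Draw $(y,t)$ from $\mu_{a_i}$ and draw $a$ uniformly from $[a_i,a_{i-1}]$. Accept with probability
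\[
(a/a_{i-1})^Ne^{-(a-a_i)t}.
\]
We have $a_{i-1}=a_i/q$, and the interval has length $\sigma a_i/q$. So, up to the error in choosing $i$, an accepted triple has density proportional to $a^NF_a(y,t)$ on $a_{i^*}\le a\le a_0$. By Jensen's inequality, the overall acceptance probability $p$ is at least $q^Ne^{-2\sigma\Lambda}\ge1/2$. We make at most $\ell$ attempts and output $y/t$ from the first accepted triple. This proves (i).

For (ii), the same computation gives
\[
\int_{a_{i^*}}^{a_0}a^NY(a)\,da=\sigma q^{-N-1}\cdot Y(a_0)\cdot p\cdot\sum_iw_i .
\]
By \eqref{eq:beta}, the left side equals $(1-O(\gamma))\,n!\,\mathrm B(N+1,\beta)\int f$. We estimate $Y(a_0)$ by Theorem~\ref{thm:box}(d). We estimate $p$ and $\sum w_i$ by averaging $O(1/\eps^2)$ independent runs.
\end{proof}

\subsection{Discussion}

The isoperimetric factors above are optimal, but we do not claim this for the query bounds. Sampling quasi-concave functions is at least as hard, up to logarithms, as approximating volume to a constant factor. Indeed, let $\B\subseteq K\subseteq R\B$. Samples from $\mathbf 1_K+\lambda\mathbf 1_\B$ compare $\vol K$ with $\lambda\vol\B$, and one can search over $\log\lambda$. The volume algorithm of \cite{LPST26} uses $\Ot(n^3)$ queries, which leaves a gap of $\sqrt n$. The gap arises because \eqref{eq:goal} controls the trace of the covariance but not its largest eigenvalue. It would be interesting to keep a whole chain in near-isotropic position at a lower amortized cost.

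\section{Appendix: proofs}

\subsection{Rounding with high probability}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Use coordinates in which $\pi_F$ is isotropic. By \eqref{eq:level}, the complement of $G(F)$ has measure $\zeta\le2e^{-h/2}$. By the fourth moment bound in (F1), conditioning on $G(F)$ changes the mean and the covariance by $O(\sqrt\zeta)$ in norm. Apply (F5) to the conditioned distribution. For a large absolute constant $h$, we get
\begin{equation}\label{eq:inner}
\{x:\norm{x-z_F}_{\Sigma_F}\le0.9\}\subseteq G(F).
\end{equation}

Run Theorem~\ref{thm:box}(b). If it succeeds, then \eqref{eq:inner} shows that $G(F)\supseteq\frac1{10}\B$ in the new coordinates. Then run parts (a) and (c), with $b=O(1)$, and abort at a large constant times the expected cost. With probability at least $3/4$, this gives a pair $(\hat z,\hat\Sigma)$ as in (c). Call such a pair good.

Repeat $O(\log(1/\gamma))$ times. With probability at least $1-\gamma$, more than half of the runs give good pairs. Any two good pairs satisfy
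\[
\tfrac79\hat\Sigma'\preceq\hat\Sigma\preceq\tfrac97\hat\Sigma',\qquad\norm{\hat z-\hat z'}_{\hat\Sigma'}\le\tfrac18\sqrt{8/7}.
\]
Select a pair $(\hat z,\hat\Sigma)$ that has this relation to the outputs $(\hat z',\hat\Sigma')$ of more than half of the runs. One of those outputs is good. Hence $\frac12\Sigma_F\preceq\hat\Sigma\preceq2\Sigma_F$ and $\norm{\hat z-z_F}_{\Sigma_F}\le\frac1{16}+\frac18\sqrt{9/7}<\frac14$. Return $c=\hat z$ and $A=\hat\Sigma/8$. The inclusion $E(c,A)\subseteq G(F)$ follows from \eqref{eq:inner}.
\end{proof}

\subsection{Finding a center}

We use the following result of \cite{LSV18}. Let $Q$ be a convex body given by a membership oracle and by inner and outer balls. With $\Ot(n^2)$ queries one finds, with probability at least $1-\eta$, a point within distance $\eta$ of $Q$ at which a given linear function of norm one is at most $\eta$ above its minimum on $Q$. The dependence on $1/\eta$ and on the radii is polylogarithmic.

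\begin{prop}\label{prop:center}
Let $1\le N\le n/2$. Let $f$ be upper semicontinuous and $(1/(n-N))$-harmonic-concave, with support of diameter at most $D$.
\begin{enumerate}
\item[(a)] Suppose we are given $M\ge2$ and a ball of radius $r$ on which $f\ge M^{-n}\max f$. With $n^2\log^{O(1)}(nMD/(r\eps))$ queries one finds, with probability at least $1-\eps$, a point at which $f$ is $(r/(8nM^4),D)$-centered.
\item[(b)] Suppose that $f$ is $(r,D)$-centered at an unknown point, and let $X$ be drawn from an $H$-warm distribution. With probability at least $1-\eps$, the ball of radius $\eps r/(4nH)$ about $X$ satisfies the hypothesis of (a) with $M=8DH/(r\eps)$.
\item[(c)] Under the hypotheses of \eqref{eq:cdv}, $f$ is $(r,D)$-centered at some point, with $r=\delta^2/(2nD\alpha^{1/(n-1)})$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $g=f^{-1/(n-N)}$. Note that $g(x)\le(1+\frac1{2n})\min g$ implies $f(x)\ge\frac12\max f$.

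(a) Normalize so that the ball is $\B$ and $g(0)=1$. Then $\min g\ge M^{-2}$, and $g\le M^2$ on $\B$. The convex body $Q=\{(x,v):g(x)\le v\le M^2+2\}$ contains the unit ball about $p=(0,M^2+1)$. Let $\eta=1/(4nM^4)$. Find a point $z$ within distance $\eta^2$ of $Q$ whose last coordinate is at most $\min g+\eta$. The ball of radius $\eta/2$ about $(1-\eta)z+\eta p$ lies in $Q$. On this ball,
\[
v\le\min g+2\eta M^2\le\Big(1+\frac1{2n}\Big)\min g .
\]
Its projection to $\R^n$ is the required ball.

(b) Put the center at $0$ and assume $\max f=1$. Let $f_1=\min\{f,1/2\}$, so that $\pi_f\le2\pi_{f_1}$. The distribution $\pi_{f_1}$ is a mixture of the uniform distributions on the sets $K_t=\{f\ge t\}$, $0<t\le1/2$. Each of them contains $r\B$. The levels $t<M^{-n}$ have total weight at most $2(D/(rM))^n\le\eps/(4H)$. Let $\eta=\eps/(4nH)$. A uniform point of $K_t$ lies in $(1-\eta)K_t$ with probability at least $1-n\eta$, and then the ball of radius $\eta r$ about it lies in $K_t$. So the failure probability is at most $\eps/(2H)$ under $\pi_{f_1}$, and at most $\eps$ for $X$.

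(c) Here we take $N=1$. Shrink the ball of radius $\delta$ in the support toward a maximizer of $f$ by the factor $\delta/D$. The new ball is within distance $\delta$ of the maximizer, so $g\le\alpha^{1/(n-1)}\min g$ on it. Shrink it again by the factor $1/(2n\alpha^{1/(n-1)})$. By convexity, $g\le(1+\frac1{2n})\min g$ on the resulting ball.
\end{proof}

\end{document}
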